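# How Many Cuts Must Be Balanced? An Exact Lower Bound for Consensus Seeking Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time consensus seeking systems on $n$ agents converge if their interactions are type-symmetric, and also if they preserve the average. Each property amounts to $O(n^2)$ linear constraints. The cut-balance condition of Hendrickx and Tsitsiklis covers both, and uses $2^n-2$. We determine how far this number can be reduced. Fix a type-symmetry ratio $K>1$ and let $n\ge 18$. Consider a list of linear inequalities in the instantaneous coefficients, without auxiliary variables, that holds for both classes and guarantees convergence. We prove that the least possible length of such a list is an explicit sum of binomial coefficients, of order $n^{-1/2}(27/4)^{n/3}$. The lower bound is a reduction to Kleitman's problem on partition-free families. The matching upper bound is a new convergence theorem. It implies that only groups containing at most one third of the agents need to be balanced, and this threshold is exact. We also find all the smallest sufficient families of cut inequalities, and obtain the same count for discrete-time systems whose diagonal coefficients are bounded away from zero.

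## I. Introduction

Let $V=\{1,\dots,n\}$ be a set of agents whose real values evolve according to

$$x_i(t)=x_i(0)+\int_0^t\sum_{j\ne i}a_{ij}(\tau)\big(x_j(\tau)-x_i(\tau)\big)\,d\tau, \tag{1}$$

where the $a_{ij}(\cdot)$ are finite, nonnegative and measurable. The influence received by a group $S\subseteq V$ and the influence that it exerts are

$$\mathrm{in}(S)=\sum_{i\in S,\,j\notin S}a_{ij},\qquad \mathrm{out}(S)=\mathrm{in}(V\setminus S).$$

For $K\ge1$, the *cut inequality* of $S$ is

$$\mathrm{out}(S)\le K\,\mathrm{in}(S). \tag{2}$$

Hendrickx and Tsitsiklis [1] proved that every solution of (1) converges if (2) holds at all times for all nonempty proper subsets $S$. They suggested that this *cut-balance* condition might be the broadest assumption of its kind. It unifies two classes of nonnegative coefficient matrices:

- the *$K$-type-symmetric* matrices, for which $a_{ij}\le Ka_{ji}$ for all $i\neq j$;
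- the *average-preserving* matrices, for which $\mathrm{in}(\{i\})=\mathrm{out}(\{i\})$ for all $i$.

Both classes have short descriptions, whereas cut-balance consists of $2^n-2$ inequalities. We ask how many of these are needed, and whether entirely different inequalities could do better.

**Definition 1.** A *linear condition* is a finite list of inequalities $\langle c,a\rangle\ge b$, where $\langle c,a\rangle=\sum_{i\ne j}c_{ij}a_{ij}$. Nonnegativity of $a$ is always assumed and is not counted. The condition is *$K$-inclusive* if all $K$-type-symmetric matrices and all average-preserving matrices satisfy it. It *guarantees convergence* if every solution of (1) converges whenever $a(t)$ satisfies it for all $t$.

Throughout the paper $m=\lfloor n/3\rfloor$, and $N(n)$ is the number of nonempty proper subsets $S$ with $|S|\le m$ or $|S|\ge 2m+2$. For $n\ge4$,

$$N(n)=2^n-2-\sum_{k=m+1}^{2m+1}\binom nk . \tag{3}$$

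Since $\binom nm\le N(n)\le4\binom nm$, this number has order $n^{-1/2}(27/4)^{n/3}$, or roughly $1.89^n/\sqrt n$. We show that, for $K>1$ and $n\ge18$, the shortest $K$-inclusive condition that guarantees convergence has exactly $N(n)$ inequalities.

### A. Background

The theorem of [1] has been extended in several directions. Martin and Girard [2] let $K$ grow slowly with the accumulated interactions, under a persistent connectivity assumption. Martin and Hendrickx [3] require balance only after integration over intervals that carry a bounded amount of interaction. Xia et al. [4] use time windows in discrete time.

Touri and Nedić [5] and Bolouki and Malhamé [6] place cut-balanced systems in the class of chains with a uniformly positive absolute probability sequence. For discrete-time chains with uniformly positive diagonals, Parasnis, Franceschetti and Touri [7] characterize that class by *approximate reciprocity*, which is cut-balance summed over time with a bounded additive error.

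All these reciprocity assumptions constrain every cut. They exclude a group that influences the others at a constant rate and is never influenced in return. Such groups are allowed by results based on uniform connectivity [8] or on comparable weights for all persistent arcs [9], but those hypotheses do not hold for all symmetric systems. We know of no earlier determination of the group sizes that must be balanced, and of no earlier lower bound on the length of a convergence condition of this kind.

### B. Our contribution

The lower bound applies to arbitrary linear inequalities. We associate a single subset of $V$ with each inequality of a $K$-inclusive condition. We then show that convergence fails if the remaining nonempty proper subsets include two disjoint sets and their union. Theorems of Kleitman [10] and of Frankl and Kupavskii [11] turn this into the bound $N(n)$.

Avoiding this obstruction does not in general imply convergence, as a five-agent example shows. We prove that it does for the extremal families. More generally, give the agents nonnegative weights, and exempt from (2) all groups whose weight lies in an interval $[\theta,2\theta)$. For locally integrable coefficients, all three conclusions of the main theorem of [1] remain true, with connected components understood in the weak sense. The remaining inequalities need only hold in the integrated, approximate form used in [7].

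### C. Outline

Section II states the main result and proves the lower bound. Section III proves the matching convergence theorem. Section IV derives the one-third threshold and lists the optimal families of cuts. Section V treats discrete time, and Section VI discusses the scope of the results.

## II. Main Result and Proof of the Lower Bound

**Theorem 1.** *Let $K>1$. Suppose that $n\ge18$, or that $n\ge4$ and $n\equiv1\pmod 3$.*

*(a) Every $K$-inclusive linear condition with fewer than $N(n)$ inequalities is satisfied by some smooth periodic coefficients $a(t)$ for which (1) has a nonconstant periodic solution.*

*(b) The $N(n)$ cut inequalities of the nonempty proper subsets with $|S|\le m$ or $|S|\ge2m+2$ form a $K$-inclusive condition that guarantees convergence. This part holds for every $n\ge3$.*

A family of sets is *partition-free* if it does not contain two disjoint sets together with their union. The restrictions on $n$ come only from the following known result.

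**Theorem A** (Kleitman [10]; Frankl and Kupavskii [11, Theorems 1–3]). *For $n$ as in Theorem 1(a), a partition-free family of subsets of $V$ has at most $\sum_{k=m+1}^{2m+1}\binom nk$ members. For $n\ge18$, the families that attain this bound are exactly the families*

$$\Big\{S:\ m+1\le \sum_{i\in S}w_i\le 2m+1\Big\} \tag{4}$$

*in which the weights are of one of the following kinds:*

1. *all weights are $1$;*
2. *$n=3m+2$, one weight is $0$, and the others are $1$;*
3. *$n=3m$, one weight is $2$, and the others are $1$.*

These families are denoted $\mathcal K(n)$, $\mathcal K(3m+1)^d$ and $\tilde{\mathcal K}_x(3m)$ in [11].

Our construction starts from the familiar example of an agent that oscillates between two others (compare [1, Example 1]). We replace each of the three agents by a tightly coupled block. For an ordered partition $(P,Q,R)$ of $V$ into nonempty blocks, and for $M>0$, let

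$$a^{PQR}_{ij}=\begin{cases}M&\text{if $i\neq j$ are in the same block},\\ 1/|P|&\text{if } i\in R,\ j\in P,\\ 0&\text{otherwise.}\end{cases}$$

Thus $P$ attracts $R$, while $Q$ is isolated.

**Lemma 1.** *If $a^{PQR}$ and $a^{QPR}$ both satisfy a linear condition, then so do some smooth periodic coefficients for which (1) has a nonconstant periodic solution.*

*Proof.* Let $\sigma(t)=\frac12+\frac14(\sin t+\cos t)\in[0,1]$. The convex combination

$$a(t)=(1-\sigma(t))\,a^{PQR}+\sigma(t)\,a^{QPR}$$

satisfies the condition. Give the agents in $P$, $Q$ and $R$ the values $0$, $1$ and $z(t)$, respectively. Then (1) reduces to $\dot z=\sigma-z$, which is solved by $z(t)=\frac12+\frac14\sin t$. ∎

The next lemma limits the number of these examples that one inequality can exclude.

**Lemma 2.** *Let $K>1$, and suppose that $\langle c,a\rangle\ge0$ for all $K$-type-symmetric and all average-preserving matrices $a$. There is a set $S(c)\subseteq V$ with the following property: if $S(c)\notin\{P,Q,P\cup Q\}$, then $\langle c,a^{PQR}\rangle\ge0$ for all sufficiently large $M$.*

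*Proof.* Type-symmetric matrices supported on a single pair give

$$c_{ij}+Kc_{ji}\ge0,\qquad Kc_{ij}+c_{ji}\ge0 .$$

Hence $c_{ij}+c_{ji}\ge0$. If this sum is zero, both inequalities are equalities, and $K>1$ forces $c_{ij}=c_{ji}=0$. Let $H$ be the undirected graph on $V$ whose edges are the pairs with $c_{ij}=c_{ji}=0$.

Define a directed graph $D$ whose nodes are the connected components of $H$. It has an arc from $X$ to $Y$, possibly with $X=Y$, if $c_{ij}<0$ for some $j\in X$ and $i\in Y$.

We claim that $D$ has no loop or directed cycle. If it had one, we could join the corresponding negative entries by paths in $H$ to form a closed directed walk on $V$. Let $a_{ij}$ be the number of steps of this walk from $j$ to $i$. Then $a$ is average-preserving and $\langle c,a\rangle<0$, a contradiction. We can therefore choose $S(c)$ to be a component of $H$ with no incoming arc in $D$.

Now observe that

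$$\langle c,a^{PQR}\rangle=M\sum_{\{i,j\}\text{ in one block}}(c_{ij}+c_{ji})+\frac1{|P|}\sum_{i\in R,\,j\in P}c_{ij}.$$

Suppose that this is negative for arbitrarily large $M$. Then every term of the first sum vanishes, so each block lies in one component of $H$. The second sum is negative, so the component containing $R$ has an incoming arc. Thus $S(c)$ is a nonempty union of blocks that does not contain $R$. It must be $P$, $Q$ or $P\cup Q$. ∎

*Proof of Theorem 1(a).* Let the inequalities be $\langle c^k,a\rangle\ge b_k$ for $k=1,\dots,r$, with $r<N(n)$. Both classes of matrices are cones containing $0$. Hence $b_k\le0$, and each $c^k$ satisfies the hypothesis of Lemma 2.

Let $\mathcal U$ consist of the nonempty proper subsets of $V$ other than $S(c^1),\dots,S(c^r)$. By (3),

$$|\mathcal U|\ge2^n-2-r>\sum_{k=m+1}^{2m+1}\binom nk .$$

By Theorem A, $\mathcal U$ contains two disjoint sets $P,Q$ and their union. The set $R=V\setminus(P\cup Q)$ is nonempty because $V\notin\mathcal U$. By Lemma 2, both $a^{PQR}$ and $a^{QPR}$ satisfy all the inequalities when $M$ is large. Lemma 1 completes the proof. ∎

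For cut inequalities we can be more precise.

**Lemma 3.** *If $K>1$ and $M\ge n/(K-1)$, then $a^{PQR}$ satisfies (2) for every $S$ other than $P$ and $P\cup Q$.*

*Proof.* Suppose that $S$ splits a block. The coefficients inside the blocks then contribute the same amount $qM$, with $q\ge1$, to $\mathrm{in}(S)$ and to $\mathrm{out}(S)$. Thus $\mathrm{out}(S)\le qM+n\le KqM\le K\,\mathrm{in}(S)$. If $S$ is a union of blocks other than $P$ and $P\cup Q$, then $\mathrm{out}(S)=0$. ∎

By Lemmas 1 and 3, if a list of cut inequalities with $K>1$ guarantees convergence, the nonempty proper subsets that it omits form a partition-free family. The converse is false, so part (b) of Theorem 1 needs a separate argument.

**Example 1.** Let $n=5$ and $K>1$. Impose (2) on all sets except

$$\{1\},\quad\{3\},\quad\{1,3,4\},\quad\{1,2,3\}.$$

These four sets form a partition-free family. By Lemma 3, for large $M$ the matrices associated with the partitions

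$$(\{1\},\{3,4\},\{2,5\})\quad\text{and}\quad(\{3\},\{1,2\},\{4,5\})$$

are allowed. Apply them alternately, for durations $2,3,4,\dots$, starting from $x(0)=(0,0,1,1,0)$.

Let $d=\max\{x_1,x_2,1-x_3,1-x_4\}$ at the start of a phase of duration $\tau$. Under the first matrix, $x_1$ is constant, $x_3$ and $x_4$ stay in the interval that they span, and $x_2$ and $x_5$ end within $e^{-\tau}$ of $x_1$. The second matrix acts symmetrically. Thus $d$ increases by at most $e^{-\tau}$ from one phase to the next. Since $\sum_{\tau\ge2}e^{-\tau}<1/4$, the value $x_5$ ends the phases alternately below $1/4$ and above $3/4$. □

## III. The Matching Convergence Result and Its Proof

We write $w(S)=\sum_{i\in S}w_i$ and $\Delta(v)=\max_iv_i-\min_iv_i$. We omit the integration variable when no confusion can arise.

**Assumption 1** (Balance outside a window). There are weights $w_i\ge0$ and constants $\theta>0$, $K\ge1$ and $\beta\ge0$ such that every $S\subseteq V$ with $w(S)\notin[\theta,2\theta)$ satisfies

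$$\int_s^t\mathrm{out}(S)\le K\int_s^t\mathrm{in}(S)+\beta\qquad\text{for all }0\le s\le t. \tag{5}$$

**Assumption 2** (Local integrability). Every $a_{ij}$ is integrable on bounded intervals.

As in [1], let $G$ be the directed graph with an arc $(j,i)$ whenever $\int_0^\infty a_{ij}=\infty$. In our setting its weakly connected components need not be strongly connected.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $x$ be a solution of (1).*

*(a) There is a constant $C=C(n,K,\beta)$ such that*

$$\int_0^\infty\sum_{i\ne j}a_{ij}\,|x_j-x_i|\le C\,\Delta(x(0)). \tag{6}$$

*In particular, each $x_i$ has bounded variation and tends to a limit $x_i^*$.*

*(b) Agents in the same weakly connected component of $G$ have the same limit.*

*(c) If $i$ and $j$ are in different weakly connected components, then $x_i^*\ne x_j^*$ for all $x(0)$ outside a hyperplane.*

*If the sets constrained in Assumption 1 satisfy (2) at every time, then (a) holds without Assumption 2.*

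The proof in [1] uses monotone weighted sums of the sorted values. It needs the cut inequality for the $k$ lowest agents, for every $k$, so it is not available here.

Instead we follow two disjoint groups, one near each extreme value. If one group has weight less than $\theta$, all its subsets satisfy (5). If both have weight at least $\theta$, any exempt subset of one can be joined to the other, which takes it past the exempt window. In either case, the subsets that matter are balanced up to a bounded error. We use this to show that a group that receives one unit of influence loses a member. When a group becomes empty, the range of the values has contracted.

Removing agents one at a time is a standard device in discrete time; see [1, Theorem 2]. Lemma 4 is a continuous-time relative of [7, Proposition 3]. The final recursion over the two sides of a cut follows an idea of Chazelle [12].

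We first record some facts that hold under Assumption 2. The transition matrix $\Phi(t,s)$ of (1) is stochastic and invertible. For $Z\subseteq V$ and $i\in Z$, let $g_i=\sum_{j\notin Z}a_{ij}$. Let $\Psi(t,s)$ be the nonnegative, substochastic transition matrix of

$$\dot y_i=\sum_{j\in Z\setminus\{i\}}a_{ij}(y_j-y_i)-g_iy_i,\qquad i\in Z.$$

By variation of constants, the restriction $u_Z$ of any solution $u$ of (1) satisfies

$$u_Z(t)=\Psi(t,s)u_Z(s)+\int_s^t\Psi(t,\tau)v(\tau)\,d\tau,\qquad v_i=\sum_{j\notin Z}a_{ij}u_j. \tag{7}$$

In particular, $\Psi_{ij}\le\Phi_{ij}$ for $i,j\in Z$. Since $g_i\le\mathrm{in}(Z)$, the row sums of $\Psi(t,s)$ are at least $\exp(-\int_s^t\mathrm{in}(Z))$. So for every nonnegative solution $u$ and every nonempty $Z$,

$$\min_{i\in Z}u_i(t)\ge \exp\Big(-\int_s^t\mathrm{in}(Z)\Big)\min_{i\in Z}u_i(s). \tag{8}$$

Set

$$\gamma=\beta+K+1,\qquad h=K+\gamma,\qquad\kappa=e^{-h}.$$

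We call a set $Z$ *reciprocal* on an interval $J$ if every $S\subseteq Z$ satisfies (5), with $\gamma$ in place of $\beta$, on every $[s,t]\subseteq J$. Subsets of a reciprocal set are reciprocal. Assumptions 1 and 2 are in force in the next three lemmas.

**Lemma 4.** *There is a $\delta=\delta(n,K,\beta)\in(0,\kappa]$ with the following property. Let $Z$ be reciprocal on $[s,t]$, with $\int_s^t\mathrm{in}(Z)=1$. Let $u$ be a nonnegative solution with $u_j(s)\ge1$ for all $j\notin Z$. Then $u_j(t)\ge\delta$ for all $j\notin Z$ and for at least one $j\in Z$.*

*Proof.* By induction on $k$, we construct a constant $\delta_k\in(0,\kappa]$ that works when $|Z|=k$. We then take $\delta=\min_{k\le n}\delta_k$. Suppose that $\delta_1,\dots,\delta_{k-1}$ are known, and let $\eta=\kappa\delta_1\cdots\delta_{k-1}$.

We first show that, if $Y$ is reciprocal on $[\tau,t]$ and $|Y|<k$, then

$$\sum_{j\notin Y}\Phi_{ij}(t,\tau)\ge\eta\qquad\text{for all }i\notin Y. \tag{9}$$

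Consider the solution that starts at time $\tau$ from the indicator vector of $V\setminus Y$. If $\int_\tau^t\mathrm{in}(Y)<1$, which includes the case $Y=\emptyset$, then $\int_\tau^t\mathrm{out}(Y)\le h$. Inequality (8), applied to $V\setminus Y$, then gives the lower bound $\kappa$. Otherwise, stop when the integral of $\mathrm{in}(Y)$ reaches $1$. By the induction hypothesis, the solution is then at least $\delta_{|Y|}$ outside a subset of $Y$ with one fewer element. Rescaling and repeating proves (9).

Now let $|Z|=k$. Since $\int_s^t\mathrm{out}(Z)\le h$, inequality (8) shows that $u_j\ge\kappa$ throughout $[s,t]$ for all $j\notin Z$. Define

$$p=\int_s^t\Psi(t,\tau)g(\tau)\,d\tau=\mathbf 1-\Psi(t,s)\mathbf 1,$$

where the equality is (7) for the constant solution $\mathbf 1$. Applying (7) to $u$ gives $u_Z(t)\ge\kappa p$.

Choose $i\in Z$ with $\int_s^tg_i\ge1/k$. For $\tau\in[s,t]$,

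$$\Psi(t,\tau)\mathbf 1\ge\Psi(t,\tau)\Psi(\tau,s)\mathbf 1=\mathbf 1-p.$$

Using $\Psi\le\Phi$ and then (9) with $Y=Z\setminus\{i\}$, we obtain

$$\Psi_{ii}(t,\tau)\ge 1-p_i-\sum_{j\in Z\setminus\{i\}}\Phi_{ij}(t,\tau)\ge\eta-p_i .$$

Since also $\Psi_{ii}\ge0$, it follows that

$$p_i\ge\int_s^t\Psi_{ii}(t,\tau)g_i(\tau)\,d\tau\ge\frac{\eta-p_i}{k}.$$

Therefore $p_i\ge\eta/(k+1)$, and we can take $\delta_k=\kappa\eta/(k+1)$. ∎

The next lemma is where the shape of the window $[\theta,2\theta)$ is used.

**Lemma 5.** *A set $B$ is reciprocal on an interval $J$ in each of the following cases:*

*(i) $w(B)<\theta$;*

*(ii) some set $T$ disjoint from $B$ satisfies $w(T)\ge\theta$ and $\int_J\mathrm{in}(T)\le1$.*

*Proof.* Let $S\subseteq B$. If $w(S)<\theta$, then (5) applies to $S$, which settles case (i). In case (ii), if $w(S)\ge\theta$, then $w(S\cup T)\ge2\theta$, so (5) applies to $S\cup T$. At every time,

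$$\mathrm{out}(S)\le\mathrm{out}(S\cup T)+\mathrm{in}(T),\qquad \mathrm{in}(S\cup T)\le\mathrm{in}(S)+\mathrm{in}(T).$$

Hence $\int_s^t\mathrm{out}(S)\le K\int_s^t\mathrm{in}(S)+K+\beta+1$ for all $[s,t]\subseteq J$. ∎

We call an interval $J$ *separated* if some nonempty proper subset $Z$ satisfies $\int_J\mathrm{in}(Z)\le h$ and $\int_J\mathrm{out}(Z)\le h$.

**Lemma 6.** *Let $x$ be a solution with $\Delta(x(s))>0$, and let $\varepsilon=\delta^n/2$. There is a $t\in(s,\infty]$ such that $[s,t)$ is a union of at most $n$ consecutive separated intervals and, if $t<\infty$,*

$$\Delta(x(t))\le(1-\varepsilon)\Delta(x(s))\qquad\text{and}\qquad\int_s^t\sum_{i\neq j}a_{ij}\ge1.$$

*Proof.* After an affine change of values, $\min_ix_i(s)=0$ and $\max_ix_i(s)=1$. Both $x$ and $\mathbf 1-x$ are then nonnegative solutions from time $s$ on. Start with the nonempty sets

$$B=\{i:x_i(s)<1/2\},\qquad T=V\setminus B.$$

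We proceed in steps, each of which removes one agent from one of the sets. After $r$ steps, we maintain

$$x_i\ge\delta^r/2\ \text{ for } i\notin B,\qquad 1-x_i\ge\delta^r/2\ \text{ for } i\notin T. \tag{10}$$

If a step never ends, we take $t=\infty$.

*First phase: both sets have weight at least $\theta$.* A step lasts until the integral of $\mathrm{in}(B)$ or of $\mathrm{in}(T)$, taken from the start of that step, reaches $1$. By Lemma 5(ii), both sets are reciprocal during the step. In particular, the step is a separated interval, with $Z=B$.

Suppose that the integral for $B$ reaches $1$; the other case is symmetric. Lemma 4, applied to $2\delta^{-r}x$, lets us remove an agent from $B$ and keep the first part of (10) with $r+1$ in place of $r$. The integral of $\mathrm{out}(T)$ over the step is at most $h$. Since $\kappa\ge\delta$, the second part follows from (8), applied to $\mathbf 1-x$ on $V\setminus T$.

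*Second phase: one of the sets has weight less than $\theta$.* By symmetry, suppose that it is $B$. We discard $T$ and the second part of (10). As long as $B$ is nonempty, a step lasts until the integral of $\mathrm{in}(B)$ reaches $1$. By Lemma 5(i), $B$ is reciprocal. So the step is separated, and Lemma 4 again removes an agent.

There is at least one step, and there are at most $n$. If all of them end, let $t$ be the end of the last. Then $B$ is empty, so all values lie in $[\varepsilon,1]$. Each completed step contributes at least $1$ to the integral of $\sum_{i\ne j} a_{ij}$. ∎

*Proof of Theorem 2.* For an interval $J$, let

$$\mathcal E(y,J)=\int_J\sum_{i\ne j}a_{ij}|y_j-y_i|.$$

Suppose that, for given coefficients, (6) holds with a constant $C$ from every starting time. Let $y$ solve the same equations with an additional forcing term $f$ on an interval $J$ that starts at $s$. Then $y(t)=\Phi(t,s)y(s)+\int_s^t\Phi(t,\tau)f(\tau)\,d\tau$. The triangle inequality, Tonelli's theorem and $\Delta(f)\le\|f\|_1$ give

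$$\mathcal E(y,J)\le C\Big(\Delta(y(s))+\int_J\|f\|_1\Big). \tag{11}$$

We prove (6) by induction on $n$, for all $\beta$, $w$ and $\theta$ at once. The assumptions are preserved by time shifts, so the bound then holds from every starting time. The case $n=1$ is trivial.

Let $J$ be a separated interval that starts at $s$, with associated set $Z$. Let $W$ be either $Z$ or $V\setminus Z$. Consider the system on $W$ whose coefficients are $a_{ij}$, for $i,j\in W$, during $J$, and zero at other times. Its influences $\mathrm{in}_W$ and $\mathrm{out}_W$ satisfy

$$\mathrm{out}_W(S)\le\mathrm{out}(S),\qquad\mathrm{in}(S)\le\mathrm{in}_W(S)+\mathrm{in}(W)$$

on $J$, for all $S\subseteq W$. This system therefore satisfies Assumption 1 with the same weights, the same $\theta$ and $K$, and with $\beta+Kh$ in place of $\beta$. By induction, it satisfies (6) with the constant $C'=\max_{k<n}C(k,K,\beta+Kh)$.

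The restriction of $x$ to $W$ solves this system on $J$ with a forcing term for which $\int_J\|f\|_1\le h\Delta(x(s))$. We apply (11) on each side of the cut. The pairs that cross the cut contribute at most $2h\Delta(x(s))$. Hence

$$\mathcal E(x,J)\le C_1\Delta(x(s)),\qquad C_1=2C'(1+h)+2h.$$

Now apply Lemma 6 repeatedly, starting at time $0$. We stop if it returns $t=\infty$, or if $\Delta$ vanishes, after which there is no further contribution to $\mathcal E$. The endpoints cannot accumulate in finite time, by Assumption 2 and the last inequality of Lemma 6. Since $\Delta(x(\cdot))$ is nonincreasing,

$$\mathcal E(x,[0,\infty))\le nC_1\sum_{r\ge0}(1-\varepsilon)^r\Delta(x(0))=\frac{nC_1}{\varepsilon}\Delta(x(0)).$$

This proves (a).

For (b), suppose that $x_i^*\ne x_j^*$. Then $|x_j-x_i|$ is eventually bounded away from zero, so (6) and Assumption 2 give $\int_0^\infty a_{ij}<\infty$. The two ends of every arc of $G$ thus have the same limit.

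For (c), we argue as in [1]. Let $W$ be the weakly connected component of $i$. Choose $s$ with $\int_s^\infty(\mathrm{in}(W)+\mathrm{out}(W))\le1/2$. Since $\Phi(s,0)$ is invertible, some initial condition makes $x(s)$ the indicator vector of $W$. Applying (8) to $x$ on $W$, and to $\mathbf 1-x$ on $V\setminus W$, gives

$$x_i^*\ge e^{-1/2}>1-e^{-1/2}\ge x_j^*.$$

So the linear form $x(0)\mapsto x_i^*-x_j^*$ is nonzero, and its kernel is a hyperplane.

Finally, suppose that the constrained sets satisfy (2) at every time, and drop Assumption 2. For $L>0$, let $\chi_L(t)$ be $1$ if $\max_{i\ne j}a_{ij}(t)\le L$, and $0$ otherwise. The coefficients $\chi_La$ satisfy both assumptions, with $\beta=0$. The function $x$ solves the corresponding system with the forcing term $(1-\chi_L)\dot x$. By (11), for every finite $t$,

$$\int_0^t\chi_L\sum_{i\ne j}a_{ij}|x_j-x_i|\le C\Big(\Delta(x(0))+\int_0^t(1-\chi_L)\|\dot x\|_1\Big).$$

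The derivative $\dot x$ is locally integrable because $x$ solves (1). Letting $L\to\infty$ and then $t\to\infty$ yields (6). ∎

*Proof of Theorem 1(b).* A $K$-type-symmetric matrix satisfies (2) by summation. An average-preserving matrix satisfies $\mathrm{out}(S)=\mathrm{in}(S)$ for every $S$. The condition is therefore $K$-inclusive. It guarantees convergence by the last assertion of Theorem 2, with $w_i=1$ and $\theta=m+1$. ∎

## IV. Particular Families of Cuts

The most direct way to weaken cut-balance is to require it only for small groups.

**Corollary 1.** *Let $n\ge3$ and $K>1$, and let $k\ge0$ be an integer. The condition*

$$K^{-1}\mathrm{in}(S)\le\mathrm{out}(S)\le K\,\mathrm{in}(S)\qquad\text{for all }S\text{ with }|S|\le k$$

*guarantees convergence if and only if $k\ge\lfloor n/3\rfloor$.*

*Proof.* Let $k\ge m$. A set with at least $2m+2$ members has a complement with at most $m$ members. All the inequalities of Theorem 1(b) therefore hold.

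If $k<m$, partition $V$ into blocks $P,Q,R$ with at least $m$ members each. The sets $P$, $Q$, $P\cup Q$ and their complements all have more than $k$ members. Lemmas 3 and 1 then provide a periodic counterexample. ∎

For example, when $K>1$, balancing each individual agent guarantees convergence for three, four or five agents, and fails to do so for six or more.

The condition of Theorem 1(b) allows permanent one-way influence. By Lemma 3, for large $M$ it admits every matrix $a^{PQR}$ with $|P|\ge m+1$ and $|P\cup Q|\le2m+1$, although $\mathrm{in}(P)=0<\mathrm{out}(P)$. A system that switches arbitrarily among these matrices and the cut-balanced matrices of ratio $K$ still converges.

We can also identify all optimal lists of cut inequalities.

**Corollary 2.** *Let $n\ge18$ and $K>1$. The cut inequalities of a family of $N(n)$ nonempty proper subsets guarantee convergence if and only if the remaining nonempty proper subsets form one of the families (4) listed in Theorem A.*

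*Proof.* If convergence is guaranteed, the remaining sets form a partition-free family, by Lemmas 1 and 3. By (3), this family attains the bound in Theorem A, so it is one of those listed. Conversely, the weights in Theorem A are integers, so each listed family equals $\{S:\theta\le w(S)<2\theta\}$ with $\theta=m+1$. Theorem 2 then applies. ∎

The passage to endogenous and random interactions described in [1] works here as well. Suppose that measurable coefficients $a_{ij}(t,x)$ satisfy the inequalities of Theorem 1(b) for all $t$ and $x$. Any solution also solves (1) with the coefficients $a_{ij}(t,x(t))$, and so it converges. For random coefficients, the theorem applies to every sample path that satisfies the inequalities.

## V. Discrete-Time Systems

Fix $\alpha\in(0,1)$, and consider

$$x(t+1)=A(t)x(t), \tag{12}$$

where each $A(t)=(a_{ij}(t))$ is a stochastic matrix with $a_{ii}(t)\ge\alpha$ for all $i$. Influences and linear conditions are defined from the off-diagonal entries, as before. We need no lower bound on the positive off-diagonal entries.

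**Theorem 3.**

*(a) Suppose that Assumption 1 holds with sums over $s\le\tau<t$ in place of integrals. Then every solution of (12) satisfies*

$$\sum_{t\ge0}\sum_{i\ne j}a_{ij}(t)|x_j(t)-x_i(t)|\le C(n,K,\beta,\alpha)\,\Delta(x(0)).$$

*In particular, $x(t)$ converges, and $x_i^*=x_j^*$ whenever $\sum_ta_{ij}(t)=\infty$.*

*(b) Let $n$ and $K$ be as in Theorem 1(a). Consider the linear conditions satisfied by all $K$-type-symmetric and all average-preserving stochastic matrices with diagonal entries at least $\alpha$. The shortest one that guarantees convergence of (12) has $N(n)$ inequalities.*

*Proof.* (a) We simulate (12) by a continuous-time system $y$ with $2n$ agents. Give each agent $i$ a twin $i'$ with the same initial value and with weight $0$. Let $\lambda=\alpha/2$ and $L\ge1/\lambda$. For each step $t$, define

$$d_i=\frac{1-a_{ii}}{1-\lambda}<1,\qquad b_{ij}=\frac{-\log(1-d_i)}{1-a_{ii}}\,a_{ij}\quad(j\ne i),$$

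with $b_{ij}=0$ if $a_{ii}=1$. Since $d\le-\log(1-d)\le d/(1-d)$, we have $a_{ij}\le b_{ij}\le a_{ij}/\lambda$.

Step $t$ is simulated on two intervals, on which all coefficients not mentioned are zero.

- On the *attraction interval* $[2t,2t+1)$, agent $i$ is attracted by $j'$ with coefficient $b_{ij}$, for each $j\ne i$.
- On the *averaging interval* $[2t+1,2t+2)$, agent $i$ is attracted by $i'$ with coefficient $\lambda L$, and $i'$ is attracted by $i$ with coefficient $(1-\lambda)L$.

Suppose that $y_i(2t)=y_{i'}(2t)=x_i(t)$ for all $i$. During the attraction interval, $y_i$ moves monotonically to

$$x_i(t)+\frac{x_i(t+1)-x_i(t)}{1-\lambda}.$$

The averaging interval conserves $(1-\lambda)y_i+\lambda y_{i'}$, which equals $x_i(t+1)$, and multiplies $y_i-y_{i'}$ by $e^{-L}$. By induction on $t$, both $y_i(2t)$ and $y_{i'}(2t)$ tend to $x_i(t)$ as $L\to\infty$.

We check Assumption 1 for the new system on an arbitrary bounded interval $J$. Each attraction interval contributes at most $n/\lambda$ to the integrated influence of any set.

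First let $S$ split no pair of twins, with $w(S)\notin[\theta,2\theta)$. The averaging intervals contribute nothing, and at most two attraction intervals are only partly contained in $J$. The discrete assumption gives

$$\int_J\mathrm{out}(S)\le\frac K\lambda\int_J\mathrm{in}(S)+\frac{\beta+2n}{\lambda}.$$

Next let $S$ split a pair. On the averaging intervals, $\mathrm{in}(S)\ge\lambda L\ge1$ and $\mathrm{out}(S)\le nL\le(n/\lambda)\,\mathrm{in}(S)$. A full averaging interval lies between consecutive attraction intervals, so at most $1+\int_J\mathrm{in}(S)$ attraction intervals meet $J$. Hence

$$\int_J\mathrm{out}(S)\le\frac{2n}\lambda\int_J\mathrm{in}(S)+\frac n\lambda .$$

Theorem 2 thus applies, with a constant $C$ that does not depend on $L$. Letting $L\to\infty$ on each finite horizon gives

$$\sum_t\|x(t+1)-x(t)\|_1\le C\Delta(x(0)).$$

In the same limit, the contribution of the coefficient $b_{ij}$ to (6) during step $t$ is at least

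$$a_{ij}(t)\big(|x_j(t)-x_i(t)|-2|x_i(t+1)-x_i(t)|\big).$$

Summing over $i$, $j$ and $t$, and using $\sum_{j\ne i}a_{ij}(t)\le1$, proves the bound with the constant $3C$. The statements on limits follow from it.

(b) Part (a) shows that the inequalities of Theorem 1(b) suffice. Conversely, consider a condition with fewer than $N(n)$ inequalities $\langle c,a\rangle\ge b$. The identity matrix satisfies them, so $b\le0$ in each. Those with $b=0$ satisfy the hypothesis of Lemma 2, by scaling. The proof of Theorem 1(a) therefore provides matrices $a^{PQR}$ and $a^{QPR}$ that satisfy all of these.

For small $\rho>0$, the matrices $\rho a^{PQR}$ and $\rho a^{QPR}$ also satisfy the inequalities with $b<0$. They are the off-diagonal parts of stochastic matrices with diagonal entries at least $\alpha$. Apply these two matrices alternately, with the values $0$ on $P$, $1$ on $Q$, and a common value $z$ on $R$. Then $z$ is mapped alternately to $(1-\rho)z$ and to $(1-\rho)z+\rho$, so it does not converge. ∎

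## VI. Concluding Remarks

All but an exponentially small fraction of the cut-balance inequalities can be dropped without losing convergence. For $K>1$ and $n\ge18$, no $K$-inclusive linear condition that guarantees convergence is shorter than the list that remains.

Two restrictions in this statement are essential. First, if $K=1$, the $n$ inequalities $\mathrm{out}(\{i\})\le\mathrm{in}(\{i\})$ suffice, because they force preservation of the average. The exponential cost appears as soon as $K$ exceeds $1$.

Second, we do not allow auxiliary variables. By Hoffman's circulation theorem, $a$ is cut-balanced with ratio $K$ exactly when $a\le f\le Ka$ entrywise for some average-preserving matrix $f$; see [13]. Theorem 1 thus concerns explicit descriptions in terms of the coefficients. It does not say that cut-balance is computationally hard to test.

The constant in (6) produced by our proof is very large, and we make no claim about its sharpness. We also leave open whether an exponential lower bound holds when the list of scalar inequalities is replaced by a linear matrix inequality in the coefficients.
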